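# Downside risk optimization with more assets than observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Expected Shortfall (ES) or Value-at-Risk (VaR) is estimated by fitting a normal distribution to $T$ observations of $N$ Gaussian assets, the optimal portfolio disappears at $N/T=\phi^2/(1+\phi^2)<1$, where $\phi$ is the risk of a standard normal return. We show that a standard unregularized fit, a Gaussian copula with empirical marginals, passes this boundary on non-Gaussian returns. For iid returns with a continuous non-Gaussian law and a finite moment of order above two, the critical ratio of ES is exactly
$$r_c=(1-a)\phi^2+\frac{a\phi^2}{1+a\phi^2},$$
where $a$ is the squared correlation of the normal quantile plot. The same holds for VaR if the law is symmetric. This ratio always exceeds the Gaussian one, can exceed 1, and tends to $\phi^2$ as $a\to0$. In the same setting we obtain the estimation error in closed form, and prove that no rank-based correlation estimate of bounded norm can move the transition beyond $\phi^2$. For symmetric marginals we also find the boundary for correlated returns, when the true copula is Gaussian with spectrum bounded away from zero and infinity.

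*Keywords:* Portfolio Optimization, Expected Shortfall, Value-at-Risk, Gaussian Copula, Critical Phenomena

## 1. Introduction

Risk has to be estimated before it can be minimized, and on a short sample the estimate may have no minimum. For historical Expected Shortfall this happens at a critical ratio $N/T\le1/2$ [1, 2]. Varga-Haszonits and Kondor [3] asked whether fitting a distribution removes the instability. They fitted a normal law to Gaussian returns and found that the transition only moves, to $\phi^2/(1+\phi^2)$. None of the critical ratios they considered exceeded 1.

Later work has treated Gaussian returns as the favourable case. El Karoui [4] proved that, among elliptical models, they give the mildest underestimation of risk in the Markowitz problem. Caccioli, Kondor and Papp [5] conjectured, supported by simulations of historical ES, that the Gaussian estimation error is a lower bound for more realistic distributions. The regime $N>T$ has been reached by adding something to the problem, such as a penalty on the weights [6] or a shrinkage target [7].

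We show that fitting alone can reach this regime, and we determine how far it goes. The estimator is the Gaussian copula with empirical marginals and the normal-scores correlation matrix [8]; related models have long been used for portfolios [9]. It has no tuning parameter, assumes no form for the marginals, and estimates all $N(N-1)/2$ correlations freely.

Our results concern continuous non-Gaussian marginals with a finite moment of order above two. In the case of VaR the marginals must also be symmetric.

- For iid returns we find the exact phase boundary and estimation error (Theorem 1). Both are strictly better than the values in [3]. At the 99% level, the critical ratio of ES rises from 0.877 to 2.01 for a Tukey law with tail exponent four.
- For symmetric marginals coupled by a Gaussian copula with spectrum bounded away from zero and infinity, we find the exact boundary. It again lies strictly above that of [3] (Theorem 2).
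- For iid returns, no rank-based correlation estimate of bounded norm gives a critical ratio above $\phi^2$ (Theorem 3). The unfiltered fit comes arbitrarily close to this limit for suitable marginals.

Several ideas are borrowed. Klaassen and Wellner [8] showed that normal marginals are least favourable for estimating a single copula correlation. El Karoui [10] showed that an entrywise nonlinearity acts on a large Gram matrix like the addition of a multiple of the identity, and this is the source of the stabilization here. Lemma 1 uses Chatterjee's second-order Poincaré method [11], in the spirit of the asymptotic independence results of [12]. The additional difficulty is that the fitted law is not Gaussian. Its risk is not a function of its mean and covariance, and it must be controlled for all portfolios, including concentrated ones.

Section 2 recalls the known results. Section 3 derives a condition for the optimum to exist under a given copula model, and Section 4 evaluates it on random samples. Section 5 is a summary.

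## 2. The instability of the historical and Gaussian estimators

For a return $X$ let
$$\mathrm{VaR}_\alpha(X)=\inf\{c:\mathbb P(-X\le c)\ge\alpha\},\qquad \mathrm{ES}_\alpha(X)=\min_c\Big\{c+\frac{\mathbb E(-X-c)_+}{1-\alpha}\Big\}.$$
We write $\mathcal R$ for either measure. Throughout, $G$ is a standard normal variable with distribution function $\Phi$, and $\phi=\mathcal R(G)$.

It is convenient to write the budget constraint as $e^\top w=1$, with $e=N^{-1/2}(1,\dots,1)^\top$. A portfolio with $e^\top w=0$ is called *zero-cost*. The optimization is *feasible* if the estimated risk attains its minimum under the budget constraint, and *unbounded* if its infimum is $-\infty$. For centred returns $x$, the error of an estimated optimum $\hat w$ is
$$q_0=\frac{\mathcal R(\hat w^\top x)}{\inf_{e^\top w=1}\mathcal R(w^\top x)} .$$

For a normal fit to centred Gaussian returns with $N/T\to r$, the results of [3] are
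$$r_c^{\rm G}=\frac{\phi^2}{1+\phi^2},\qquad q_0^2=\frac{r_c^{\rm G}}{r_c^{\rm G}-r}.\tag{1}$$

The barrier at $r=1$ has a simple cause. If $N>T$ and the data are in general position, some zero-cost portfolio returns exactly 1 in every observed period. The historical estimator and the normal fit both regard it as a riskless gain. An estimator that passes the barrier must use more than the portfolio's own return series.

## 3. The minimization of ES and VaR under a Gaussian copula

### 3.1. The model and the fit

The returns are $x_{it}=f(y_{it})$, where $f=F^{-1}\circ\Phi$ and the vectors $y_1,\dots,y_T\sim N(0,C)$ are independent. The case $C=I$ is that of iid returns with law $F$. Unless stated otherwise, we assume the following.

- $F$ is continuous and not normal, with mean 0, variance 1 and a finite absolute moment of some order $p>2$.
- $C$ is a correlation matrix with eigenvalues in $[1/\Lambda,\Lambda]$, where $\Lambda$ is fixed.
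- Either $\mathcal R=\mathrm{ES}_\alpha$ with $0<\alpha<1$, or $\mathcal R=\mathrm{VaR}_\alpha$ with $1/2<\alpha<1$ and $F$ symmetric.
- $N\to\infty$ and $N/T\to r\in(0,\infty)$.

The investor knows neither $F$ nor $C$. Let $\hat F_i$ and $\hat\mu_i$ be the empirical distribution function and sample mean of asset $i$. Let $R_{it}$ be the rank of $x_{it}$ in its own time series, and put $z_k=\Phi^{-1}(k/(T+1))$. The fitted model is
$$\hat C_{ij}=\frac{\sum_t z_{R_{it}}z_{R_{jt}}}{\sum_k z_k^2},\qquad Y\sim N(0,\hat C),\qquad X_i=\hat f_i(Y_i),\qquad \hat f_i=\hat F_i^{-1}\circ\Phi .$$
The investor minimizes $\hat{\mathcal R}(w)=\mathcal R(w^\top X)$, evaluated under this model.

We write $|w|$ for the Euclidean norm, $\|M\|$ for the operator norm and $\|M\|_F$ for the Frobenius norm. For a function, $\|g\|_q$ is the $L^q$ norm of $g(G)$.

Expand $f=\sum_{k\ge1}c_kH_k$ in orthonormal Hermite polynomials, and set
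$$a=c_1^2=(\mathbb E\,Gf(G))^2,\qquad b=c_2^2,\qquad B=\sum_{k\ge2}c_k^2\,C^{\circ k},$$
where $C^{\circ k}$ is the entrywise power. Since $f$ is strictly increasing and not linear, $0<a<1$. Also $b\le1-a$.

For a correlation matrix $\Gamma$ and $Y\sim N(0,\Gamma)$, put $S_g(w)=\sum_iw_ig(Y_i)$ and $S=S_f$. The identity $\mathbb E H_k(Y_i)H_l(Y_j)=\delta_{kl}\Gamma_{ij}^k$ gives
$$\mathrm{Var}\,S(w)=w^\top Kw,\qquad K=\sum_{k\ge1}c_k^2\,\Gamma^{\circ k}.$$

By Schur's product theorem, entrywise multiplication by a correlation matrix keeps the spectrum of a symmetric matrix within its convex hull. Expanding in Hermite polynomials, we obtain for arbitrary square-integrable functions $h_i$
$$\mathrm{Var}\sum_ih_i(Y_i)\le\|\Gamma\|\sum_i\|h_i\|_2^2.\tag{2}$$
The same theorem and the bound $\sum_jC_{ij}^2\le\Lambda^2$ give
$$\frac{1-a}{\Lambda}I\preceq B\preceq(1-a)\Lambda I,\qquad \|Bv\|_\infty\le\Lambda^2\|v\|_\infty.\tag{3}$$

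### 3.2. The Gaussian component of a portfolio return

In the rest of Section 3, all matrices and weight vectors are deterministic sequences indexed by $N$.

**Lemma 1.** *Let $\|\Gamma\|$, $|v|$ and $|w|$ be bounded, and let $g,h$ be fixed centred square-integrable functions. Suppose that $\|v\|_\infty\to0$, and that either $\|\Gamma v\|_\infty\to0$ or $g$ is orthogonal to $H_1$. If $(S_g(v),S_h(w))$ converges in law to $(U,V)$, then the first and second moments converge, $U$ is normal, and $V=cU+\Xi$ with $c$ constant and $\Xi$ independent of $U$.*

*Proof.* By (2), replacing $g,h$ by long Hermite truncations changes the sums arbitrarily little in $L^2$, uniformly in $N$. For polynomials, Gaussian hypercontractivity bounds the fourth moments of the sums. Their squares are therefore uniformly integrable, and the moments converge.

Write $U_N,V_N$ for the two sums and $\chi_N(s,t)=\mathbb E e^{isU_N+itV_N}$. We claim that
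$$\chi_N(s,t)-e^{-s^2\mathbb EU_N^2/2-st\,\mathbb EU_NV_N}\chi_N(0,t)\to0.\tag{4}$$
By the approximation just made, it suffices to treat polynomials $g,h$.

Choose a polynomial $g_1$ with $g(y)=yg_1(y)-g_1'(y)$. Then $\mathbb Eg_1(G)$ is the coefficient of $H_1$ in $g$. Gaussian integration by parts gives
$$\partial_s\chi_N=-\mathbb E\big[(s\Theta_U+t\Theta_V)e^{isU_N+itV_N}\big],\qquad \Theta_V=\sum_{i,j}v_ig_1(Y_i)\Gamma_{ij}w_jh'(Y_j).$$
Here $\Theta_U$ is the same expression with $(g,v)$ in place of $(h,w)$. Integration by parts also gives $\mathbb E\Theta_V=\mathbb EU_NV_N$ and $\mathbb E\Theta_U=\mathbb EU_N^2$.

The derivative of $\Theta_V$ with respect to $Y_j$ is $v_jg_1'(Y_j)P_j+w_jh''(Y_j)Q_j$, where
$$P_j=\sum_i\Gamma_{ji}w_ih'(Y_i),\qquad Q_j=\sum_i\Gamma_{ji}v_ig_1(Y_i).$$
The Gaussian Poincaré inequality, Cauchy–Schwarz and hypercontractivity yield
$$\mathrm{Var}\,\Theta_V\le\text{const}\cdot\Big(\|v\|_\infty^2\sum_j\mathbb EP_j^2+|w|^2\max_j\mathbb EQ_j^2\Big).$$
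Now $\sum_j\mathbb EP_j^2\le\|\Gamma\|^2|w|^2\|h'\|_2^2$ is bounded. By (2),
$$\mathbb EQ_j^2\le(\mathbb Eg_1(G))^2\|\Gamma v\|_\infty^2+\|\Gamma\|^3\|g_1\|_2^2\|v\|_\infty^2\to0.$$
Hence $\mathrm{Var}\,\Theta_V\to0$, and likewise $\mathrm{Var}\,\Theta_U\to0$. It follows that
$$\partial_s\chi_N=-(s\,\mathbb EU_N^2+t\,\mathbb EU_NV_N)\chi_N+o(1)$$
locally uniformly. Integrating in $s$ proves (4).

Take $c=\mathbb EUV/\mathbb EU^2$, or $c=0$ if $U=0$. The limit of (4) shows that $U$ is normal and that the characteristic function of $(U,V-cU)$ factorizes. ∎

The next lemma shows that the remainder $\Xi$ can only add risk.

**Lemma 2.** *Let $\sigma\ge0$, and let $\Xi$ be centred, square-integrable, independent of $G$ and not identically zero. For VaR, assume also that $\Xi$ is symmetric and, if $\sigma=0$, atomless. Then $\mathcal R(\sigma G+\Xi)>\phi\sigma$.*

*Proof.* For ES with $\sigma>0$, the function $x\mapsto\mathbb E(-\sigma G-x-c)_+$ is strictly convex. Apply Jensen's inequality at the value of $c$ that attains $\mathrm{ES}_\alpha(\sigma G+\Xi)$. For $\sigma=0$, the upper tail average of a nonconstant centred loss is positive.

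For VaR, symmetry gives
$$\mathbb P(-\sigma G-\Xi\le\phi\sigma)=\tfrac12+\tfrac12\mathbb P(|\sigma G+\Xi|\le\phi\sigma).$$
If $\sigma=0$, this equals $1/2<\alpha$. If $\sigma>0$, it is less than $\alpha$, because $\mathbb P(|\sigma G+x|\le\phi\sigma)$ has a strict maximum at $x=0$. ∎

### 3.3. The condition for the optimum to exist

Consider a vector $\mu$ and a bounded random vector $X$, defined together with $Y\sim N(0,\Gamma)$. Put $\hat{\mathcal R}(w)=\mathcal R(w^\top X)$, $K_0=a\Gamma+B$ and $v=K_0^{-1}\mu$. We use three conditions.

**(A)** $\|\Gamma\|$ is bounded, and $\sup_{|w|=1}\mathbb E|w^\top X-w^\top\mu-S(w)|\to0$.

**(B)** $\max_{i,j}|\Gamma_{ij}-C_{ij}|\to0$, and $\|K-K_0-\beta ee^\top\|\to0$ for a constant $\beta\ge0$.

**(C)** $\mu^\top v\to u\in(0,\infty)$, while $e^\top v$, $\|\mu\|_\infty$ and $\|v\|_\infty$ tend to 0.

**Lemma 3.** *Suppose that $\|\Gamma\|$ is bounded, (B) holds and $|w|=1$. Then every limit in law of $S(w)$ is atomless.*

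*Proof.* Label the assets so that $|w_i|$ is decreasing. Pass to a subsequence on which $w_i\to\bar w_i$ and $C_{ij}\to\bar C_{ij}$ for all fixed $i,j$.

Suppose first that $|\bar w|=1$. By (2) the limit is $\sum_i\bar w_if(G_i)$, where $(G_i)$ is Gaussian with covariance $\bar C$. Given the other coordinates, $G_1$ has variance at least $1/\Lambda$. Since $\bar w_1\ne0$ and $f$ is strictly increasing, there are no atoms.

Suppose next that $|\bar w|<1$. Split $w=w'+w''$ after coordinate $J$, where $J\to\infty$ so slowly that $w'\to\bar w$ in $\ell^2$. Then $\|w''\|_\infty\to0$, and $|w''|$ has a positive limit. With $g=f-c_1H_1$, condition (B) gives
$$\mathrm{Cov}(S_g(w''),S(w))=w^\top(B+\beta ee^\top)w''+o(1).$$
The vector $(B+\beta ee^\top)w''$ is bounded in $\ell^2$ and, by (3), tends to zero in the maximum norm. Its product with $w'$ therefore tends to zero, and the covariance is at least $(1-a)|w''|^2/\Lambda+o(1)$. By Lemma 1, the limit of $S(w)$ has an independent nondegenerate normal summand. ∎

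**Proposition 4.** *Assume (A), (B) and (C). For all large $N$, the optimization is feasible if $u<\phi^2$ and unbounded if $u>\phi^2$.*

*Suppose in addition that $u<\phi^2$, $e^\top K_0^{-1}e\to m$ and $\|K_0^{-1}e\|_\infty\to0$. Then every sequence of minimizers $\hat w$ satisfies*
$$\big|\hat w-K_0^{-1}(e/m+\tau_*\mu)\big|\to0,\qquad \tau_*=\Big(\frac{1/m+\beta}{\phi^2-u}\Big)^{1/2}.\tag{5}$$

*Proof.* By (3), $K_0$ and its inverse are bounded, so $|\mu|$ and $|v|$ are bounded. From $a\Gamma v=\mu-Bv$ we get $\|\Gamma v\|_\infty\to0$. Thus Lemma 1 applies to $v$, and $S(v)$ converges in law to $\sqrt u\,G$.

Let $|w|$ be bounded, let $S(w)$ converge in law to $V$, and let $\mu^\top w\to\ell$. By (A), $w^\top X$ is uniformly integrable and converges in law to $V+\ell$. Under such convergence ES is continuous and VaR is lower semicontinuous. Hence
$$\liminf\hat{\mathcal R}(w)\ge\mathcal R(V)-\ell,\tag{6}$$
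with convergence to the right-hand side if $V$ is a nondegenerate normal variable. When $F$ is symmetric, $f$ is odd, so all the remainders $\Xi$ below are symmetric.

*The case $u>\phi^2$.* The zero-cost portfolio $w=v-(e^\top v)e$ has $\hat{\mathcal R}(w)\to\phi\sqrt u-u<0$. For fixed $N$, the function $\hat{\mathcal R}$ is positively homogeneous and Lipschitz. So $\hat{\mathcal R}(e+\lambda w)\to-\infty$ as $\lambda\to\infty$.

*The case $u<\phi^2$.* We claim that
$$|w|=1,\quad e^\top w\to0\qquad\Longrightarrow\qquad\liminf\hat{\mathcal R}(w)>0.\tag{7}$$
Pass to a subsequence on which $\mu^\top w\to\tau u$ and $(S(v),S(w))$ converges in law. By (B), the covariance of this pair tends to $\tau u$. Lemma 1 shows that the limit of $S(w)$ is $\tau\sqrt u\,G+\Xi$, with $\Xi$ centred and independent of $G$.

If $\tau\ne0$, Lemma 2 bounds the right-hand side of (6) below by $|\tau|\sqrt u\,(\phi-\sqrt u)>0$. If $\tau=0$, then $\Xi$ has variance at least $(1-a)/\Lambda$ and is atomless by Lemma 3. Lemma 2 again gives a positive bound, and (7) follows.

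Consequently there is $c>0$ such that $\hat{\mathcal R}(w)\ge c|w|$ for all zero-cost $w$ and all large $N$. The Lipschitz function $\hat{\mathcal R}$ is then coercive on the budget hyperplane and attains its minimum there.

*The minimizer.* Put $v_\tau=K_0^{-1}(e/m+\tau\mu)$. As for $v$, both $\|v_\tau\|_\infty$ and $\|\Gamma v_\tau\|_\infty$ tend to zero. Moreover,
$$e^\top v_\tau\to1,\qquad\mu^\top v_\tau\to\tau u,\qquad\mathrm{Var}\,S(v_\tau)\to\sigma_\tau^2=1/m+\beta+\tau^2u.$$
The admissible portfolio $v_\tau/(e^\top v_\tau)$ therefore has limiting risk $\phi\sigma_\tau-\tau u$. This function of $\tau$ has its unique minimum at $\tau_*$.

In particular $\hat{\mathcal R}(\hat w)$ is bounded above. Applying (7) to $\hat w/|\hat w|$ shows that $|\hat w|$ is bounded.

Pass to a subsequence with $\mu^\top\hat w\to\tau u$, and put $w^\perp=\hat w-v_\tau$. Both $e^\top w^\perp$ and $\mu^\top w^\perp$ tend to zero, so $S(v_\tau)$ and $S(w^\perp)$ are asymptotically uncorrelated. Along a further subsequence, $|w^\perp|$ converges and Lemma 1 gives the limit $\sigma_\tau G+\Xi$ for $S(\hat w)$. Here $\mathrm{Var}\,\Xi\ge(1-a)\lim|w^\perp|^2/\Lambda$. By (6) and Lemma 2, optimality forces $\Xi=0$ and $\tau=\tau_*$. ∎

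## 4. The stability of the copula fit on finite samples

We now take $\Gamma=\hat C$ and $\mu=\hat\mu$. Limits in this section are in probability. It is enough to verify the hypotheses of Proposition 4 in this sense, since every subsequence then has a further subsequence along which they hold almost surely.

### 4.1. The fitted marginals and correlations

**Lemma 5.** *Let $\Gamma$ be any correlation matrix, possibly depending on the data, whose norm is below a constant with probability tending to one. Then (A) holds for $X_i=\hat f_i(Y_i)$ and $\mu=\hat\mu$.*

*Proof.* Let $[x]_M$ denote $x$ clipped to $[-M,M]$, and put $\delta_M=\|f-[f]_M\|_2^2$. Take $L=T^\vartheta$ with $1/(2p-2)<\vartheta<1/2$. For fixed $M$, write
$$\hat f_i-f=\big([\hat f_i]_M-[f]_M\big)+\big([\hat f_i]_L-[\hat f_i]_M\big)+\big([f]_M-f\big)+\big(\hat f_i-[\hat f_i]_L\big).$$
Since $\hat f_i(G)$ has mean $\hat\mu_i$, the quantity in (A) is the weighted sum of the centred versions of these four terms.

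The squared $L^2$ norm of the first term is at most $4M^2\sup|\hat F_i-F|$. This tends to zero uniformly in $i$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

The squared norm of the second term is an average of $T$ independent variables in $[0,L^2]$, each with mean at most $\delta_M$. Since $T/L^2$ is a positive power of $T$, Bernstein's inequality bounds it by $\delta_M+o(1)$, uniformly in $i$.

The squared norm of the third term is $\delta_M$. By (2), the first three terms contribute at most $\|\Gamma\|^{1/2}(2\sqrt{\delta_M}+o(1))$ to (A).

The fourth term has $L^1$ norm $\xi_i=T^{-1}\sum_t(|x_{it}|-L)_+$, and so contributes at most $2(\sum_i\xi_i^2)^{1/2}$. We have
$$\mathbb E\sum_i\xi_i^2\le N\,O(L^{2-2p})+\frac NT\,\mathbb E(|x_{11}|-L)_+^2\to0.$$
Letting $M\to\infty$ completes the proof. ∎

Put $W=T^{-1}\sum_ty_ty_t^\top$ and $\bar y=T^{-1}\sum_ty_t$.

**Lemma 6.** *We have $\|\hat C-(W-\bar y\bar y^\top)\|\to0$, and $\|\hat C\|$ is below a constant with probability tending to one. Condition (B) holds with $\beta=0$ if $F$ is symmetric, and with $\beta=br$ if $C=I$.*

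*Proof.* Let $\tilde C$ be the sample correlation matrix of the latent vectors $y_t$. Standard Gaussian concentration gives three facts:

- $\|W\|\le2\Lambda(1+\sqrt r)^2$ with probability tending to one;
- $\|\tilde C-(W-\bar y\bar y^\top)\|\to0$;
- $\epsilon=\max_{i,j}|\tilde C_{ij}-C_{ij}|=O_P(\sqrt{\log T/T})$.

*Comparison of $\hat C$ with $\tilde C$.* Both are Gram matrices of unit vectors in $\mathbb R^T$. For $\hat C$ these are the normalized scores, and for $\tilde C$ the normalized centred latent series. Let $d_i$ be the difference of the two unit vectors of asset $i$, and let $D$ be the matrix with rows $d_i$. It suffices to show that $\|D\|\to0$.

The returns and the latent series have the same ranks. Writing $y^\uparrow$ for the sorted latent series, we therefore have $|d_i|\le2|z-y^\uparrow|/|z|$, where $|z|^2\sim T$.

We use the following bound of Bobkov and Ledoux [13]: the expected squared 2-Wasserstein distance between $N(0,1)$ and the empirical measure of $T$ samples from it is $O(\log\log T/T)$. For the empirical measure of $z$, the squared distance is $O(\log T/T)$. Indeed, $k/(T+1)$ lies in the cell $[(k-1)/T,k/T]$, the oscillations of $\Phi^{-1}$ on the inner cells sum to $O(\sqrt{\log T})$, and the two end cells contribute $O(\log T/T)$.

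Thus $\mathbb E|z-y^\uparrow|^2=O(\log T)$. Since $|z-y^\uparrow|$ is a 1-Lipschitz function of a standard Gaussian vector, $\mathbb E|d_i|^4=O(\log^2T/T^2)$.

The coordinates of $d_i$ are exchangeable and sum to zero, so $\|\mathbb Ed_id_i^\top\|_F^2=(\mathbb E|d_i|^2)^2/(T-1)$. Inequality (2) also holds for functions of entire latent series, by the multivariate Hermite expansion. Applying it to each entry of $\sum_id_id_i^\top$ gives
$$\mathbb E\|D\|^4\le\mathbb E\Big\|\sum_id_id_i^\top\Big\|_F^2\le\Big(\frac{N^2}{T-1}+N\Lambda\Big)\mathbb E|d_1|^4\to0 .$$
This proves $\|\hat C-\tilde C\|\to0$, and with it the first two assertions and the first half of (B).

*Entrywise powers.* Schur's theorem gives $\|\hat C^{\circ k}-\tilde C^{\circ k}\|\le k\|\hat C-\tilde C\|$. All these powers have uniformly bounded norm and $\sum c_k^2=1$, so we may treat each $k$ separately.

For $k\ge3$, the absolute row sums of $\tilde C^{\circ k}-C^{\circ k}$ are at most $2k\epsilon(\Lambda^2+N\epsilon^2)\to0$. If $F$ is symmetric, then $c_2=0$ and we are done.

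It remains to treat $k=2$ when $C=I$. Now $\tilde C$ is the Gram matrix of independent uniform unit vectors in dimension $n=T-1$. Let $M_{ij}=\tilde C_{ij}^2-1/n$ for $i\ne j$, and $M_{ii}=0$. Then $\mathbb EM_{ij}^4=O(n^{-4})$.

Given vectors $i$ and $j$, the products $M_{il}M_{lj}$ with $l\ne i,j$ are independent, and their mean is
$$\frac{1+2\tilde C_{ij}^2}{n(n+2)}-\frac1{n^2}=\frac{2M_{ij}}{n(n+2)}.$$
Hence $\mathbb E(M^2)_{ij}^2=O(N^{-3})$ for $i\ne j$, while $\mathbb E(M^2)_{ii}^2=O(N^{-2})$. So $\mathbb E\operatorname{tr}M^4=O(1/N)$, and $\|\tilde C^{\circ2}-I-r\,ee^\top\|\to0$. ∎

We also need the Marchenko–Pastur theorem in the following form [14]. Let $W_0$ be the matrix $W$ for $C=I$. Let $\Delta$ be deterministic and symmetric, with spectrum in a fixed compact subset of $(0,\infty)$ and limiting spectral law $\pi_\Delta$. Then
$$\frac1T\operatorname{tr}(W_0+\Delta)^{-1}\to\zeta>0,\qquad\zeta=r\int\frac{d\pi_\Delta(t)}{t+(1+\zeta)^{-1}}.\tag{8}$$

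### 4.2. Independent asset returns

Define the increasing bijection of $(0,\infty)$
$$\varrho_a(u)=(1-a)u+\frac{au}{1+au}=u-\frac{a^2u^2}{1+au}.$$

**Theorem 1.** *Under the assumptions of Section 3.1, let $C=I$ and $r_c=\varrho_a(\phi^2)$. With probability tending to one, the optimization is feasible if $r<r_c$ and unbounded if $r>r_c$.*

*For $r<r_c$, let $u$ solve $\varrho_a(u)=r$, and put $s=au/(1+au)$. Then, for any choice of the minimizer,*
$$q_0^2\to\frac{r}{r-s^2}\cdot\frac{\phi^2+bu^2}{\phi^2-u}.\tag{9}$$

*Proof.* We begin with a fact about random vectors. Let $\eta$ have iid centred coordinates with $N\mathbb E\eta_i^2\to\varsigma$ and $\mathbb E|\eta_i|^p=O(N^{-p/2})$, where we may assume $p\le4$. If $M$ is symmetric, bounded in norm and independent of $\eta$, then
$$\eta^\top M\eta-\frac\varsigma N\operatorname{tr}M\to0,\qquad e^\top M\eta\to0,\qquad\|M\eta\|_\infty\to0.\tag{10}$$
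To see this, condition on $M$. The off-diagonal part of the quadratic form has variance $O(1/N)$, and so does $e^\top M\eta$. By the von Bahr–Esseen inequality, the centred diagonal part has a moment of order $p/2$ that is $O(N^{1-p/2})$. By the Marcinkiewicz–Zygmund inequality, $\sum_i\mathbb E|(M\eta)_i|^p=O(N^{1-p/2})$.

The ranks of a continuous iid sample are independent of its order statistics, so $\hat C$ is independent of $\hat\mu$. Thus (10) applies to $\eta=\hat\mu$, with $\varsigma=r$, for bounded functions $M$ of $\hat C$.

The scores are symmetric, so the law of $\hat C$ is invariant under sign changes of individual assets. In studying $e^\top Me$ and $\|Me\|_\infty$ for a matrix function $M$ of $\hat C$, we may therefore give the coordinates of $e$ independent random signs. Then (10) applies with $\varsigma=1$.

Here $K_0=a\hat C+(1-a)I$. By Lemma 6 and (8), the limit $m(\lambda)$ of $N^{-1}\operatorname{tr}(a\hat C+\lambda I)^{-1}$, for $\lambda>0$, satisfies
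$$\frac1{m(\lambda)}=\lambda+\frac a{1+arm(\lambda)}.$$
Put $m=m(1-a)$ and $m_2=-m'(1-a)=\lim N^{-1}\operatorname{tr}K_0^{-2}$. The equation says that $\varrho_a(rm)=r$, so $u=rm$. Its derivative gives $m_2/m^2=r/(r-s^2)$.

By (10), condition (C) holds with this $u$, and so do the additional hypotheses on $e$ in Proposition 4. Lemmas 5 and 6 give (A) and (B), with $\beta=br$. Since $u<\phi^2$ exactly when $r<r_c$, the first assertion follows.

For $r<r_c$, equations (5) and (10) give $\|\hat w\|_\infty\to0$ and
$$|\hat w|^2\to\frac{m_2}{m^2}+\tau_*^2\,rm_2=\frac{m_2}{m^2}\cdot\frac{\phi^2+bu^2}{\phi^2-u}.$$
By Lemma 1 with $\Gamma=I$, the true risk of $\hat w$ is $\phi|\hat w|+o(1)$.

It remains to show that the true optimal risk tends to $\phi$. Take $\Gamma=I$. The risk of $e$ tends to $\phi$. For any bounded sequence with $e^\top w=1$, Lemma 1 with $v=e$ shows that the limits of $S(w)$ have the form $G+\Xi$. By Lemma 2 their risk is at least $\phi$. If instead $|w|\to\infty$, Lemmas 2 and 3 applied to $w/|w|$ show that the risk diverges. ∎

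At $a=1$, $b=0$, the formulas reduce to (1). The function $\varrho_a(\phi^2)$ is strictly decreasing in $a$, so every law covered by the theorem satisfies
$$\frac{\phi^2}{1+\phi^2}<r_c<\phi^2 .$$
Moreover $r_c>(1-a)\phi^2$, which diverges as $\alpha\to1$. Any fixed ratio $N/T$ is therefore feasible at a sufficiently high confidence level. The curves in [3], by contrast, end at 1.

The gain is also present out of sample.

**Corollary.** *For every $r<r_c^{\rm G}$, the limit (9) is strictly smaller than the error in (1). As $r\uparrow r_c$, it is asymptotic to $(1+b\phi^2)\,r_c/(r_c-r)$.*

*Proof.* Put $k=\phi^{-2}$, $d=(1-a)u=r-s$ and $\delta=1-r-kr\in(0,1)$. The error in (1) is $1/\delta$.

Since $b\le1-a$ and $ku<1$, we have $kbu^2\le d$. Since $s\le r$ and $u(1-s)=r-ds$, we have
$$(1-s^2/r)(1-ku)\ge(1-s)(1-ku)\ge\delta+d.$$
The reciprocal of (9) is therefore at least $(\delta+d)/(1+d)>\delta$.

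The second assertion follows from $r-s^2=u\varrho_a'(u)$ and $r_c-r\sim\varrho_a'(\phi^2)(\phi^2-u)$. ∎

Thus $q_0$ has the critical exponent $-1/2$ found in [3], at the new critical point.

### 4.3. Correlated asset returns

The normal fit is equivariant under linear maps, which explains why correlations drop out of (1). The copula fit is not, and its boundary depends on $C$.

The true covariance matrix of the returns is $aC+B$. By (3), the eigenvalues $\gamma_j$ of $a(aC+B)^{-1}C$ are bounded away from zero and satisfy
$$\gamma_j\le a_*=\frac{a\Lambda^2}{a\Lambda^2+1-a}<1.$$
Assume that their empirical distribution converges to a law $\pi$. Define
$$\psi(s)=s\Big/\int\frac{\gamma(1-s)}{1-\gamma s}\,d\pi(\gamma),\qquad0<s<1 .$$
The integrand decreases to zero as $s\uparrow1$, so $\psi$ increases from 0 to $\infty$.

**Theorem 2.** *Under the assumptions of Section 3.1, let $F$ be symmetric and suppose that $\pi$ exists. Let $s_c$ solve $\psi(s_c)+s_c^2/(1-s_c)=\phi^2$, and put $r_c=\psi(s_c)$. With probability tending to one, the optimization is feasible if $r<r_c$ and unbounded if $r>r_c$. Furthermore,*
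$$\frac{\phi^2}{1+\phi^2}<\varrho_{a_*}(\phi^2)\le r_c<\phi^2.$$

*Proof.* Let $s$ solve $\psi(s)=r$. By Lemmas 5 and 6, it suffices for the first assertion to verify (C) with $u=r+s^2/(1-s)$.

Put $A=(aW+B)^{-1}$, which is bounded by (3). Apply (8) with $\Delta=(aC)^{-1/2}B(aC)^{-1/2}$, whose eigenvalues are $(1-\gamma_j)/\gamma_j$. We obtain $aT^{-1}\operatorname{tr}CA\to\zeta$, and the equation for $\zeta$ reads $\psi(\zeta/(1+\zeta))=r$. Hence $\zeta/(1+\zeta)=s$.

*Random signs.* For an odd polynomial $g$, let $g_t=(g(y_{it}))_{i\le N}$. Let $\mathsf G$ be the matrix with these columns, and let $\bar g=T^{-1}\sum_tg_t$. Independence over time and (2) give $\mathbb E\|\mathsf G^\top\mathsf G\|_F^2=O(T^3)$. In particular $\|\mathsf G\|^2=O_P(T^{3/2})$.

Multiply the $y_t$ by independent random signs $\varepsilon_t$. This preserves the law of the sample, leaves $A$ unchanged, and turns $\bar g$ into $\mathsf G\varepsilon/T$. Hoeffding's inequality for the signs gives
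$$\|\bar g\|_\infty\to0,\qquad\|A\bar g\|_\infty\to0,\qquad e^\top A\bar g\to0.\tag{11}$$

Let $h$ be a second odd polynomial, with matrix $\mathsf H$. The variance of $\varepsilon^\top\mathsf G^\top A\mathsf H\varepsilon/T^2$ over the signs is at most
$$2T^{-4}\|A\|^2\|\mathsf G^\top\mathsf G\|_F\|\mathsf H^\top\mathsf H\|_F=O_P(1/T).$$
Therefore
$$\bar g^\top A\bar h-T^{-2}\sum_tg_t^\top Ah_t\to0.\tag{12}$$

*Removing one observation.* Let $A_t$ be $A$ with observation $t$ removed from $W$. Given $A_t$, the Poincaré inequality bounds the variance of $T^{-1}g_t^\top A_th_t$ by $T^{-1}$ times a power of $\log T$. Its conditional mean is $T^{-1}\operatorname{tr}(A_t\,\mathbb Eh_tg_t^\top)$. Replacing $A_t$ by $A$ in this trace costs $O(1/T)$, since $A-A_t$ has rank one.

Let $\ell(y)=\sqrt a\,y$ be the linear part of $f$. Let $n$ be a Hermite truncation of $f-\ell$, and let $B_n$ be the covariance matrix of $n_t$. Since $\mathbb En_t\ell_t^\top=0$, the Sherman–Morrison formula gives
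$$\frac{\ell_t^\top A\ell_t}T\to\frac\zeta{1+\zeta}=s,\qquad\frac{\ell_t^\top An_t}T\to0,\qquad\frac{n_t^\top An_t-\operatorname{tr}AB_n}T\to0.$$
These variables are uniformly integrable and identically distributed in $t$, so their time averages have the same limits. In particular,
$$T^{-1}\operatorname{tr}AB=N/T-T^{-2}\sum_t\ell_t^\top A\ell_t\to r-s.$$

*Verification of (C).* We have
$$\mathbb E|\hat\mu-\bar\ell-\bar n|^2=(N/T)\|f-\ell-n\|_2^2,\qquad\|B-B_n\|\le\Lambda\|f-\ell-n\|_2^2.$$
Letting the degree of $n$ grow, we find that (11) holds with $\hat\mu$ in place of $\bar g$. By (12),
$$\bar\ell^\top A\bar\ell\to s,\qquad\bar\ell^\top A\hat\mu\to s,\qquad\hat\mu^\top A\hat\mu\to r.$$

By Lemma 6, $K_0$ differs from $A^{-1}-\bar\ell\bar\ell^\top$ by $o(1)$ in norm, and both matrices dominate $B$. A second use of Sherman–Morrison gives
$$\Big|K_0^{-1}\hat\mu-A\hat\mu-\frac s{1-s}A\bar\ell\,\Big|\to0.$$
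Together with (11), this proves (C) with $u=r+s^2/(1-s)$.

*The bounds.* We have $r_c=\phi^2-s_c^2/(1-s_c)<\phi^2$. Replacing $\pi$ by the point mass at $a_*$ decreases $\psi$. This increases $s_c$ and so decreases $r_c$. For the point mass, the substitution $s=a_*u/(1+a_*u)$ gives $r_c=\varrho_{a_*}(\phi^2)$. ∎

### 4.4. Examples

For the lognormal law with logarithmic variance $\sigma^2$, a Gaussian integral gives $a=\sigma^2/(e^{\sigma^2}-1)$. Tukey's symmetric law $f(y)\propto ye^{y^2/(2\nu)}$ has tail exponent $\nu$, and for $\nu>2$
$$a=\Big(1-\frac1{(\nu-1)^2}\Big)^{3/2}.$$
The table evaluates Theorem 1 at $\alpha=0.99$, after standardizing each law.

| Marginal law | $a$ | $r_c$ for ES | $r_c$ for VaR |
|---|---|---|---|
| Normal, with the normal fit of [3] | 1 | 0.877 | 0.844 |
| Uniform | $3/\pi$ | 1.19 | 1.08 |
| Tukey, $\nu=5$ | 0.908 | 1.52 | 1.33 |
| Lognormal, $\sigma=1/2$ | 0.880 | 1.71 | not covered |
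| Tukey, $\nu=4$ | 0.838 | 2.01 | 1.70 |
| Tukey, $\nu=3$ | 0.650 | 3.31 | 2.68 |
| Tukey, limit $\nu\downarrow2$ | 0 | 7.10 | 5.41 |

A small departure from normality is enough to pass the barrier. For ES at this level, $r_c>1$ whenever $a\le0.982$.

The symmetry assumption for VaR cannot simply be dropped. Suppose that $F(0)>\alpha$. Consider the zero-cost portfolio that shorts one unit of the first asset and spreads one unit equally over the others. By (2) and Lemma 5, its fitted loss converges in law to $F$. Its VaR is then negative, and the problem is unbounded for every $r$.

### 4.5. A note on correlation filtering

One might hope to go further by shrinking or filtering $\hat C$. The next theorem gives the exact limit of this approach.

**Theorem 3.** *Under the assumptions of Section 3.1, let $C=I$. Replace $\hat C$ by any correlation matrix $\Gamma$ computed from the ranks, whose norm is below a constant with probability tending to one. If $r>\phi^2$, the optimization is unbounded with probability tending to one. For $\Gamma=I$, it is feasible with probability tending to one whenever $r<\phi^2$.*

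*Proof.* The matrices $\Gamma$ and $K$ are independent of $\hat\mu$, and $\operatorname{tr}K=N$. By (10), both $|\hat\mu|^2$ and $\hat\mu^\top K\hat\mu$ tend to $r$. Also $e^\top\hat\mu$, $\|\hat\mu\|_\infty$ and $\|\Gamma\hat\mu\|_\infty$ tend to zero.

By Lemmas 1 and 5, the zero-cost portfolio $\hat\mu-(e^\top\hat\mu)e$ has fitted risk tending to $\phi\sqrt r-r$. This is negative for $r>\phi^2$.

For $\Gamma=I$ we have $K=K_0=I$, and Proposition 4 applies with $u=r$. ∎

## 5. Summary

For the iid non-Gaussian returns considered here, the unregularized copula fit has a critical ratio strictly between $\phi^2/(1+\phi^2)$ and $\phi^2$. Its position is set by one number, the squared correlation $a$ of the normal quantile plot. Tukey's laws realize every value in this interval. The lower end is the boundary of [3]. The upper end cannot be passed by any rank-based correlation estimate of bounded norm, even one that returns the true correlation matrix.

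The mechanism is visible in the fitted covariance. For independent assets it acts on zero-cost portfolios asymptotically as $a\hat C+(1-a)I$. The nonlinear part of the marginals thus supplies a shrinkage that the investor never chose. What remains at the upper end is the noise in the sample means, which creates an apparent squared Sharpe ratio of $r$ by itself.

The results assume that the true copula is Gaussian, which is automatic for independent assets. We have not treated a market factor whose eigenvalue grows with $N$, skewed marginals combined with correlations, or the point $r=r_c$ itself. The warning in [3] about fitting the wrong model still applies when the copula is misspecified.
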